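\documentclass[11pt]{article}
\usepackage{times,fullpage,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib,hyperref,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\pb}{\bar p}
\newcommand{\alg}{\textsc{SPD}\xspace}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Latent MDPs with Large State Spaces:\\ The Optimal Exponent under General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

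\begin{document}
\maketitle

\begin{abstract}
In a latent Markov decision process (LMDP), each episode takes place in one of $M$ MDPs, which is drawn at random and never revealed. Without separation assumptions, guarantees for this model have been limited to $S$ states and $A$ actions, with a lower bound of order $(SA)^M$ and an upper bound of order $(SA)^{O(M)}$. We determine the exponent, and we do so for arbitrarily large state spaces. Suppose the learner has a class $\Theta$ of LMDPs whose component MDPs have coverability at most $d$ from every state. This includes tabular, Block and low-rank components with unknown features. We show that $\tilde O\big((dA)^M\ln|\Theta|/\epsilon^2\big)$ episodes suffice to find an $\epsilon$-optimal history-dependent policy, where $\tilde O$ hides $O(M)$ powers of $M$, the horizon and a logarithm. A lower bound matches the joint dependence on $d$, $A$, $\ln|\Theta|$ and $\epsilon$. The algorithm splices at most $M$ exploratory policies in each episode, and estimates the probability of each trajectory by its posterior median.
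\end{abstract}

\section{Introduction}

Many sequential decision problems depend on a variable that stays fixed during an interaction but cannot be observed, such as the type of a user or the condition of a patient. Latent Markov decision processes (LMDPs) are the basic model for this situation. One of $M$ MDPs, called the \emph{context}, is drawn at the start of each episode, and the agent acts without being told which. General partially observed problems need exponentially many episodes in the horizon $H$~\citep{kal16}. Most positive results for LMDPs avoid this by assuming that the context is revealed in hindsight, or that the contexts are separated well enough to be inferred from a trajectory~\citep{kwon21,zhou23,chen24}.

Less is known without such assumptions. For $S$ states and $A$ actions, \citet{kwon21} showed that $\Omega((SA/M)^M/\epsilon^2)$ episodes can be necessary. \citet{kwon24} gave the first general upper bound, $(MSAH\ln(1/\epsilon))^{O(M)}/\epsilon^2$, and left the gap in the exponent as an open problem. Their analysis compares two LMDPs by removing their $2M$ contexts one at a time. This takes $2M-1$ checkpoints in an episode, and each checkpoint costs a polynomial in $S$, $A$ and $H$. The number $2M-1$ also appears when only the rewards depend on the context~\citep{kwon23}. It looks like a natural barrier, since $2M-1$ moments are needed to identify a mixture of $M$ coins.

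These analyses also enumerate tuples of states, so they do not apply to rich observations. For a single MDP, the number of states can be replaced by a rank or a coverability coefficient~\citep{flambe,xie23}. We know of no such result for mixtures without an assumption that makes the context observable in some form. This leads to the question:

\begin{center}
\emph{Can mixtures of large MDPs be learned without separation, and what is the exact price of the mixture?}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{|p{4.9cm}|p{2.7cm}|p{2.6cm}|p{4.2cm}|}
\hline
Component MDPs & Upper bound (this paper) & Lower bound (Theorem~\ref{thm:lower}) & Previous upper bound\\ \hline
Tabular, binary rewards & $S^{M+2}A^{M+1}$ & $(SA)^M$ & $(SA)^{O(M)}$ \citep{kwon24}\\ \hline
Coverability $d$ from every state (e.g.\ rank $d$, unknown features) & $(dA)^M\ln|\Theta|$ & $(dA)^M\ln|\Theta|$ & none known\\ \hline
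Linear in $d$ known features, any number of actions & $d^{3M}\ln|\Theta|$ & & none known\\ \hline
\end{tabular}
\caption{\small Episodes needed for an LMDP with $M$ contexts, omitting $1/\epsilon^2$ and $O(M)$ powers of $M$, $H$ and logarithms. The tabular lower bound is due to \citet{kwon21}.}
\label{tbl}
\end{table}

\paragraph{Our Contributions.} We answer both parts of the question (Table~\ref{tbl}).
\begin{enumerate}[leftmargin=*]
\item We show that LMDPs are learnable with a general model class $\Theta$ whenever each component has coverability $d$ from every state. No separation, observability or lower bound on the mixing weights is needed.
\item We introduce Spliced Posterior Design (\alg), whose sample complexity scales as $(dA)^M\ln|\Theta|/\epsilon^2$. Its analysis needs $M$ checkpoints instead of $2M-1$, because all contexts of the candidate model are cancelled together and only the true contexts are removed one at a time.
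\item We prove a matching lower bound, so the optimal exponent of $dA$ is exactly $M$. For unrestricted tabular LMDPs, the remaining gap in $S$ and $A$ is a factor $S^2A$, whatever the value of $M$.
\item We extend the upper bound to large action spaces in which the dynamics are linear in known features.
\end{enumerate}

Our results concern sample complexity only, and \alg is not computationally efficient. The powers of $H$ and $M$ in our two bounds do not match. Appendix~\ref{app:related} discusses earlier work in more detail.

\section{Setting}

Let $\cS$, $\cA$ and $\cO$ be finite sets of states, actions and outcomes, with $|\cA|=A$. The sizes of $\cS$ and $\cO$ do not enter our main bound. An LMDP $\theta$ consists of mixing weights $w^\theta\in\Delta([M])$ and kernels $P^\theta_{m,h}(o,s'\mid s,a)$ for $m\in[M]$ and $h\in[H]$. An episode starts at a fixed state $s_1$ with a hidden context $m\sim w^\theta$. At step $h$ the agent picks $a_h$ and sees $(o_h,s_{h+1})\sim P^\theta_{m,h}(\cdot\mid s_h,a_h)$. A context-dependent initial distribution is modeled by one extra step. The trajectory is $\tau=(s_1,a_1,o_1,\ldots,s_{H+1})$, and its reward is a known function $R(\tau)\in[0,1]$. Random rewards with unknown laws are covered by including them in the outcomes.

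A \emph{segment} from step $g$ to step $h\ge g$ is a sequence $\sigma=(s_g,a_g,o_g,\ldots,s_h)$, and $\tau_{g:h}$ denotes the corresponding part of $\tau$. A \emph{history} is a segment that starts at $s_1$ in step $1$. The \emph{likelihood vector} $p^\theta(\sigma)\in\R^M$ has coordinates
\[
p^\theta_m(\sigma)=\prod_{t=g}^{h-1}P^\theta_{m,t}(o_t,s_{t+1}\mid s_t,a_t).
\]
Concatenating segments multiplies their likelihood vectors coordinatewise. For a history $\eta$, we write $P_\theta(\eta)=\langle w^\theta,p^\theta(\eta)\rangle$.

Policies may be randomized and history-dependent. For a policy $\pi$ started at state $s$ in step $g$, let $\pi(\sigma)=\prod_{t=g}^{h-1}\pi(a_t\mid\sigma_{g:t})$. For fixed $g,h,s$, these functions of $\sigma$ form a polytope $\Pi_{g,h,s}$, the usual sequence form. We write $\pi^\eta$ for the continuation of $\pi$ after the history $\eta$. Under $\pi$ and $\theta$, the trajectory $\tau$ has probability $\pi(\tau)P_\theta(\tau)$.

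The environment is an LMDP with $M$ contexts, which we mark by $\star$. A policy is $\epsilon$-optimal if it maximizes $\sum_\tau\pi(\tau)P_\star(\tau)R(\tau)$ up to $\epsilon$. We will estimate $P_\star$ in the norm
\[
\|F\|=\max_\pi\sum_\tau\pi(\tau)\,|F(\tau)|,
\]
which controls the values of all policies for all rewards. The learner is given a finite class $\Theta$ of LMDPs with $M$ contexts, and plays $T$ episodes.

\begin{assumption}[Realizability]\label{ass:real}
Some $\theta_0\in\Theta$ satisfies $P_{\theta_0}(\tau)\ge e^{-1/T}P_\star(\tau)$ for all $\tau$.
\end{assumption}

This holds if the environment belongs to $\Theta$. The slack lets us discretize infinite classes.

\section{Structural Conditions}

Our only structural condition concerns each context separately.

\begin{assumption}[Coverability from every state]\label{ass:cov}
For all $\theta\in\Theta$, $m\in[M]$, $1\le g<h\le H+1$ and $s\in\cS$,
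\[
\sum_{s'\in\cS}\ \max_{\pi\in\Pi_{g,h,s}}\ \sum_{\sigma\text{ ending at }s'}\pi(\sigma)\,p^\theta_m(\sigma)\ \le\ d .
\]
\end{assumption}

The maximum is the largest probability of reaching $s'$ from $s$ in context $m$. The condition holds in the standard models of RL with rich observations, and different contexts may use unrelated features.

\begin{proposition}[Examples]\label{prop:examples}
A context satisfies the inequality in Assumption~\ref{ass:cov} in each of these cases.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Low rank:} at every step, the matrix of next-state probabilities $P(s'\mid s,a)$ has rank at most $d$. This includes MDPs with $d$ states and Block MDPs with $d$ latent states.
\item \emph{Exogenous noise:} each state is emitted from, and determines, a pair $(z,x)$. Here $z$ takes at most $d$ values, and $x$ is a Markov chain that is unaffected by $z$ and by the actions.
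\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:examples}.

\paragraph{Comparison with coverability~\citep{xie23}.} For a single MDP, it is enough to assume coverability from the initial state, that is, for $g=1$. For mixtures this is not enough for a $1/\epsilon^2$ rate. Appendix~\ref{app:lower} gives classes that satisfy the inequality for $g=1$ with $d=3$, but need $\Omega(\epsilon^{-M})$ episodes for fixed $M$.

\section{The Spliced Posterior Design algorithm}

In an LMDP, reaching a state is not enough. The agent must also reach it with a sufficiently varied set of beliefs about the context. We first define a cost that measures this.

Fix $\theta$, steps $g<h$ and a starting state $s$. For a segment $\sigma$ and a state $s'$, let
\[
\pb(\sigma)=\frac1M\sum_{m=1}^M p^\theta_m(\sigma),\qquad u(\sigma)=\frac{p^\theta(\sigma)}{\pb(\sigma)},\qquad
\rho_{g,h,s}(s')=\max_{\pi\in\Pi_{g,h,s}}\sum_{\sigma\text{ ending at }s'}\pi(\sigma)\pb(\sigma).
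\]
The vector $u(\sigma)$ is defined when $\pb(\sigma)>0$, and is proportional to the belief that $\sigma$ induces from a uniform prior. Assumption~\ref{ass:cov} gives $\sum_{s'}\rho_{g,h,s}(s')\le d$. We say that $\sigma$ is \emph{spanned} by $\sigma_1,\ldots,\sigma_n$ if $u(\sigma)=\sum_i\beta_iu(\sigma_i)$, where $|\beta_i|\le1$, at most $M$ coefficients are nonzero, and $\beta_i=0$ unless $\sigma_i$ ends at the same state as $\sigma$.

\begin{definition}[Coverage cost]\label{def:cost}
Let $\pi,\nu\in\Pi_{g,h,s}$ and let $J$ be a positive integer. For $\sigma$ ending at $s'$, let $F_j(\sigma;\nu)$ be the probability that $\sigma$ is not spanned by $\lceil 2^j/\rho_{g,h,s}(s')\rceil$ independent segments with law $\nu(\cdot)\pb(\cdot)$. Define
\[
C^\theta_{g,h,s}(\pi;\nu)=\sum_{\sigma:\,\pb(\sigma)>0}\pi(\sigma)\pb(\sigma)\sum_{j=0}^J2^jF_j(\sigma;\nu).
\]
The \emph{designs} of a distribution $\mu\in\Delta(\Theta)$ are
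\begin{equation}\label{eq:design}
\nu_{g,h,s}\in\argmin_{\nu\in\Pi_{g,h,s}}\ \max_{\pi\in\Pi_{g,h,s}}\ \E_{\theta\sim\mu}\,C^\theta_{g,h,s}(\pi;\nu).
\end{equation}
\end{definition}

A \emph{plan} $\xi$ consists of cut times $1=g_0<g_1<\cdots<g_k\le H+1$, with $1\le k\le M$, and types $\iota_1,\ldots,\iota_k\in\{0,1\}$. The set $\Xi$ of plans has at most $(2H+1)^M\le(3H)^M$ elements. Each plan defines a \emph{spliced policy} $\nu_\xi$. Suppose the agent is at state $s$ in step $g=g_{i-1}$, and let $h=g_i$. It discards the history so far and runs the block policy $\nu^{\iota_i}_{g,h,s}$, where
\begin{itemize}[itemsep=0pt]
\item $\nu^0_{g,h,s}$ is the design $\nu_{g,h,s}$;
\item $\nu^1_{g,h,s}$ runs $\nu_{g,h-1,s}$ (nothing if $h-1=g$) and then takes one uniformly random action.
\end{itemize}
From step $g_k$ on, the agent acts uniformly. Algorithm~\ref{alg} gives the full method.

\begin{algorithm}[t]
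\caption{Spliced Posterior Design (\alg)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Class $\Theta$, number of episodes $T$, number of scales $J$.
\FOR{$t=1,\ldots,T$}
\STATE Let $\mu_t(\theta)\propto\prod_{i<t}P_\theta(\tau^i)^{1/2}$. \COMMENT{Tempered posterior}
\STATE For each $\tau$, let $\hat P_t(\tau)$ be a median of $P_\theta(\tau)$ under $\theta\sim\mu_t$.
\STATE Form the designs \eqref{eq:design} of $\mu_t$.
\STATE Draw $\xi\in\Xi$ uniformly, play $\nu_\xi$ and observe the trajectory $\tau^t$.
\ENDFOR
\RETURN $\hat P=\frac1T\sum_t\hat P_t$ and $\hat\pi\in\argmax_\pi\sum_\tau\pi(\tau)\hat P(\tau)R(\tau)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Designs that cover beliefs.} A spanned segment can be replaced by a combination of explored segments with the same likelihood in \emph{all} contexts of $\theta$ at once. The error of this replacement then involves only the $M$ true contexts. This is the reason that $M$ blocks suffice.

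\paragraph{Medians instead of means.} The beliefs $u(\sigma)$ depend on $\theta$ and need not be identifiable. We therefore ask only that a design be good on average over the posterior. Any given trajectory is then well covered under most models, though the exceptional models vary with the trajectory. Taking a median separately for each trajectory removes their influence. The estimate $\hat P$ need not be a valid model, and our guarantees do not require it to be.

\section{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:real} and~\ref{ass:cov} hold, and let $\epsilon,\delta\in(0,1)$. Let $J=O(\ln(2dMH/\epsilon))$ be the least positive integer with $256\,dM^2H^4(J+1)\le\epsilon2^J$, and set
\[
K=576\,M^2\big(2880\,(J+1)\,M^4H^4\,dA\big)^M .
\]
If $T\ge16K\,(2\ln(|\Theta|/\delta)+1)/\epsilon^2$, then with probability at least $1-\delta$ the output of \alg satisfies $\|\hat P-P_\star\|\le\epsilon/2$, and $\hat\pi$ is $\epsilon$-optimal.
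\end{theorem}

Exploration does not use $R$, so the same data give an $\epsilon$-optimal policy for every reward function. The next result shows that the dependence on $d$, $A$, $\ln|\Theta|$ and $\epsilon$ cannot be improved beyond logarithms.

\begin{theorem}\label{thm:lower}
Let $M,n\ge1$, $d\ge3$, $A\ge2$ and $H\ge4M\log_2d$ be integers, and let $\epsilon\le1/(32M)$. There is a class $\Theta$ with binary outcomes and $\ln|\Theta|\le nM\ln(dAH)$ that satisfies Assumption~\ref{ass:cov} and has the following property. Any algorithm that plays
\[
T\le\Big(\frac{dAH}{12M}\Big)^{M}\frac{n}{2048\,M\epsilon^2}
\]
episodes fails, with probability at least $1/8$, to return an $\epsilon$-optimal policy for some member of $\Theta$. For $n=1$, the class needs only $d$ states.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, adapts the construction of \citet{kwon21} to obtain the factors $\ln|\Theta|$ and $H^M$. We now specialize Theorem~\ref{thm:main}, starting with the setting of earlier work.

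\begin{corollary}[Tabular LMDPs]\label{cor:tabular}
For an arbitrary LMDP with $S$ states, \alg applied to a discretized class returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after
\[
\frac{S^{M+2}A^{M+1}|\cO|}{\epsilon^2}\Big(2MH\ln\frac{2SA|\cO|MH}{\epsilon\delta}\Big)^{O(M)}
\]
episodes.
\end{corollary}

Thus the optimal exponent of $S$ lies in $[M,M+2]$, and that of $A$ lies in $[M,M+1]$. For $M\ge4$, both exponents also improve on the bound $(SA)^{2M-1}$ that \citet{kwon23} obtained for contexts that share their transitions. The proof is in Appendix~\ref{app:examples}. The next corollary is immediate from Proposition~\ref{prop:examples}.

\begin{corollary}[Mixtures of low-rank MDPs]
Suppose $\Theta$ contains the environment, and every context of every model has rank at most $d$, with unknown features. Then $(dA)^M\,(2MH\ln(2dMH/\epsilon))^{O(M)}\ln(2|\Theta|/\delta)/\epsilon^2$ episodes suffice, for any number of states.
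\end{corollary}

\section{Large Action Spaces with Known Features}

The number of actions enters only through the uniform action at the end of a block. We can shrink this set when the dynamics are linear in the action. In this section $|\cA|$ is arbitrary, and $A\le|\cA|$ is the parameter below.

\begin{assumption}[Core actions]\label{ass:core}
For each $(h,s)$, a set $\cA_{h,s}$ of $A$ actions is known with the following property. For every $a\in\cA$, there are coefficients $\beta_{a'}\in[-1,1]$ such that $P_{m,h}(\cdot\mid s,a)=\sum_{a'\in\cA_{h,s}}\beta_{a'}P_{m,h}(\cdot\mid s,a')$ holds simultaneously for all contexts of the environment and of the models in $\Theta$.
\end{assumption}

\begin{theorem}\label{thm:core}
Let Assumptions~\ref{ass:real}--\ref{ass:core} hold, and let the blocks of type $1$ end with a uniformly random core action. Then Theorem~\ref{thm:main} holds with $A$ replaced by $A^2$ in $K$.
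\end{theorem}

For example, suppose that $P_{m,h}(o,s'\mid s,a)=\langle\phi_h(s,a),\psi_{m,h}(o,s')\rangle$ for a known $\phi_h(s,a)\in\R^d$, as in linear MDPs~\citep{jin20}. A barycentric spanner of $\{\phi_h(s,a)\}_{a\in\cA}$ gives a core set with $A\le d$. This yields the last row of Table~\ref{tbl}. Appendix~\ref{app:core} proves the theorem.

\section{Proof Outline of Theorem~\ref{thm:main}}

We derive the theorem from three propositions, which are proved in the appendices. The first says that the designs have a small cost on average over models.

\begin{proposition}[Designs]\label{prop:design}
For every $\mu\in\Delta(\Theta)$, all $g<h$ and $s$, and every $\pi\in\Pi_{g,h,s}$,
\[
\E_{\theta\sim\mu}\,C^\theta_{g,h,s}(\pi;\nu_{g,h,s})\le(J+1)Md .
\]
\end{proposition}

The proof, in Appendix~\ref{app:design}, is a decoupling argument of the kind used by \citet{zhang22} and \citet{az22}. A distribution covers an independent draw from itself in every low-dimensional embedding, so the embedding need not be known.

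Now fix $\mu$, its designs and a target policy $\pi$. Let $\Lambda=4H^2(J+1)Md$. A history $\eta$ ending at state $s$ in step $g\le H$ is \emph{$\theta$-good} if
\[
C^\theta_{g,h,s}(\pi^\eta;\nu_{g,h,s})\le\Lambda\qquad\text{for all }h\in\{g+1,\ldots,H+1\}.
\]
A trajectory $\tau$ is $\theta$-good if $\tau_{1:g}$ is $\theta$-good for all $g\le H$. There are at most $H^2$ pairs $(g,h)$, so Markov's inequality gives
\begin{equation}\label{eq:good}
\Pr_{\theta\sim\mu}[\tau\text{ is $\theta$-good}]\ge3/4\qquad\text{for every }\tau .
\end{equation}
On good trajectories, the error of $\theta$ is controlled by its Hellinger error under the spliced policies,
\[
\Hel_\xi(\theta)^2=\sum_\tau\nu_\xi(\tau)\Big(\sqrt{P_\theta(\tau)}-\sqrt{P_\star(\tau)}\Big)^2 .
\]

\begin{proposition}[Extrapolation]\label{prop:extra}
Let $\Gamma=M^3$. For every $\theta\in\Theta$,
\[
\sum_{\tau\ \theta\text{-good}}\pi(\tau)\,|P_\theta(\tau)-P_\star(\tau)|\ \le\ 4MH^2\Lambda2^{-J}+6M2^M(20A\Gamma\Lambda)^{M/2}\sum_{\xi\in\Xi}\Hel_\xi(\theta).
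\]
\end{proposition}

This is the main step (Appendices~\ref{app:elim} and~\ref{app:extra}). We replace longer and longer prefixes of $\tau$ by combinations of explored segments. Each replacement leaves a residual vector that vanishes on all contexts of $\theta$. If the residual has one sign on the true contexts, nothing can cancel, so its effect on the future is bounded by a quantity that is already visible. If it has both signs, we write it as a difference of two vectors that are nonnegative on the true contexts. Each of them has lost one true context, and we start a new block. The second case can occur at most $M-1$ times in a row.

The last ingredient is the standard guarantee for a tempered posterior~\citep{zhang06}, which we prove in Appendix~\ref{app:posterior}. Let $\cE_t=\E_{\theta\sim\mu_t}\frac1{|\Xi|}\sum_\xi\Hel_\xi(\theta)^2$, computed with the designs of $\mu_t$.

\begin{proposition}[Posterior convergence]\label{prop:post}
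With probability at least $1-\delta$, $\sum_{t=1}^T\cE_t\le2\ln(|\Theta|/\delta)+1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$, a policy $\pi$ and a trajectory $\tau$. Since $\hat P_t(\tau)$ is a median, we have $|P_\theta(\tau)-P_\star(\tau)|\ge|\hat P_t(\tau)-P_\star(\tau)|$ with probability at least $1/2$ over $\theta\sim\mu_t$. By \eqref{eq:good}, with probability at least $1/4$ this holds and $\tau$ is also $\theta$-good. Hence
\[
|\hat P_t(\tau)-P_\star(\tau)|\le4\,\E_{\theta\sim\mu_t}\big[\mathbf 1\{\tau\text{ is $\theta$-good}\}\,|P_\theta(\tau)-P_\star(\tau)|\big].
\]
Multiply by $\pi(\tau)$, sum over $\tau$ and apply Proposition~\ref{prop:extra}. Jensen's inequality gives $\E_\theta\sum_\xi\Hel_\xi(\theta)\le(3H)^M\sqrt{\cE_t}$. Since $\pi$ was arbitrary,
\[
\|\hat P_t-P_\star\|\le16MH^2\Lambda2^{-J}+24M(6H)^M(20A\Gamma\Lambda)^{M/2}\sqrt{\cE_t}\le\frac\epsilon4+\sqrt{K\cE_t}.
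\]
Averaging over $t$ and using Proposition~\ref{prop:post} gives $\|\hat P-P_\star\|\le\epsilon/4+\sqrt{K\sum_t\cE_t/T}\le\epsilon/2$. The value of every policy is therefore estimated to within $\epsilon/2$, so $\hat\pi$ is $\epsilon$-optimal.
\end{proof}

\section{Conclusion and Discussion}

Hiding which of $M$ MDPs is being played raises the cost of exploration from $dA$ to $(dA)^M$. Up to logarithms, it leaves the dependence on the accuracy and on the size of the model class unchanged. This holds for large state spaces and needs no assumption on how the contexts differ.

Several questions remain. The horizon appears as $H^{4M}$ in our upper bound and as $H^M$ in our lower bound. Exploring and then committing gives regret of order $T^{2/3}$, and we do not know whether $\sqrt T$ regret is possible with a comparable leading factor. It would also be interesting to replace the model class by a class of features or value functions.

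\appendix

\section{Related Work}\label{app:related}

\paragraph{LMDPs without separation.} The closest work is that of \citet{kwon24}, from which we take two ideas. One is to explore with policies that are cut into segments and forget their past at each cut. The other is to remove a context by subtracting a suitable multiple of one likelihood vector from another. Their behavior policies cover the states that each context can reach, and contexts of both models are removed. Our designs also cover the beliefs of the candidate model, so that only true contexts have to be removed. The designs depend on the state at the cut, which keeps the cost of a block linear in $dA$. \citet{kwon23} treat contexts with common transitions by matching moments of order up to $2M-1$.

\paragraph{Identifiable contexts.} Early work clusters trajectories under separation assumptions~\citep{bl13,hallak15}, and \citet{chen24} determine the horizon at which separation makes learning efficient. Polynomial bounds are also known when the hidden variable is revealed after the episode~\citep{kwon21,zhou23,lee23}. General frameworks for partially observed RL~\citep{uehara22,liu23} allow function approximation, but their guarantees for such models depend on an observability or conditioning constant. This constant need not be bounded for an LMDP. Theorem~\ref{thm:lower} shows that polynomial dependence on $M$ is impossible in our setting.

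\paragraph{Coverage and design.} Coverability was introduced by \citet{xie23}, and it is bounded in Block MDPs~\citep{du19}, low-rank MDPs with few actions~\citep{flambe} and exogenous Block MDPs~\citep{efroni22}. Our coverage cost is averaged over the target policy, like the $L_1$-coverage objective of \citet{amortila24}. We use barycentric spanners~\citep{ak08} in the following form: every finite set of vectors of rank $r$ contains $r$ vectors of which all the others are combinations with coefficients in $[-1,1]$.

\paragraph{Decoupling.} \citet{zhang22} and \citet{az22} decouple a sampled hypothesis from the policy that tests it by using linear embeddings unknown to the learner. The latter also join two independently drawn policies within an episode. Their inequalities rest on second moments. We need coefficients that are bounded both pointwise and in total, so we combine spanners with a leave-one-out count as in \citet{gw01}.

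\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $r=\lfloor\log_2(d-2)\rfloor$, $W=\lfloor(H-1)/M\rfloor-r$ and $Q=2^rW(A-1)$. Then $2^r\ge d/3$ and $W\ge H/(2M)\ge2$. Hence $Q\ge2$ and $dAH/(12M)\le Q\le dAH$. Let $\Delta=8M\epsilon\le1/4$.

\paragraph{Construction.} The first step draws a uniform label $x\in[n]$, which stays in the state. Then come $M$ stages of $r+W$ steps each. In the first $r$ steps of a stage, the agent descends a binary tree to a leaf of its choice. In each of the next $W$ steps, it either waits, using action $1$, or \emph{commits}, using any other action. The leaf, time and action of the commitment form a \emph{choice} in $[Q]$. A commitment leads either to an absorbing dead state or to a holding state, from which the next stage begins on schedule. An agent that does not commit during a stage dies. So does one at a state and step not described here.

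A model is given by a secret $e_x=(e_{x,1},\ldots,e_{x,M})\in[Q]^M$ for each label, so $\ln|\Theta|=nM\ln Q$. The contexts have equal weights. In stage $j<M$, the following happens.
\begin{itemize}[itemsep=0pt]
\item If the choice is $e_{x,j}$, the agent dies in context $j$ and survives in the others.
\item Otherwise it dies in contexts $1,\ldots,j-1$ and $M$, and survives in the others.
\end{itemize}
A commitment in stage $M$ produces a Bernoulli outcome, which is the reward. Its mean is $1/2+\Delta$ if the context is $M$ and the choice is $e_{x,M}$, and $1/2$ otherwise. All other outcomes are zero.

At each step there are at most $2^r+1$ live states per label, and one dead state. The label has probability $1/n$ under every policy and never changes. So Assumption~\ref{ass:cov} holds, and $d$ states suffice when $n=1$.

\paragraph{What the agent sees.} By induction, an agent that is alive at the start of stage $j$ is in one of the contexts $j,\ldots,M-1$ or in exactly one further context. That further context is $M$ if all earlier choices were correct, and otherwise it is the index of the last wrong choice. For $j<M$, exactly one of these $M-j+1$ contexts dies in stage $j$, whatever the choice. The death probabilities therefore do not depend on the secret. An agent that always commits reaches stage $M$ with probability $1/M$. Its reward then has mean $1/2+\Delta$ if its whole sequence of choices is $e_x$, and $1/2$ otherwise.

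Let $\hat\pi(e\mid x)$ be the probability that the returned policy makes the choices $e$ on label $x$, if no commitment kills it. Its suboptimality is at least $(\Delta/M)Z=8\epsilon Z$, where $Z=\frac1n\sum_x(1-\hat\pi(e_x\mid x))\in[0,1]$.

\paragraph{Change of measure.} Draw the secrets uniformly and independently. Fix $x$ and condition on the other secrets. Let $\mathbb P_e$ be the law of the interaction when $e_x=e$. Let $\mathbb P_0$ be its law when the bias $\Delta$ is removed for label $x$, which does not depend on $e_x$. Let $N_e$ count the episodes with label $x$ that complete the choices $e$. Then $\sum_e\E_0N_e\le T/(nM)$, and the chain rule gives
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_e)=-\tfrac12\ln(1-4\Delta^2)\,\E_0N_e\le4\Delta^2\,\E_0N_e .
\]
By the inequalities of Pinsker and Jensen, and the bound on $T$,
\[
Q^{-M}\sum_e\E_e\,\hat\pi(e\mid x)\le Q^{-M}+\sqrt{\frac{2\Delta^2T}{nMQ^M}}\le\frac12+\frac14 .
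\]
Hence $\E Z\ge1/4$, and so $Z>1/8$ with probability at least $1/8$. The same then holds for some fixed secrets. \qed

\paragraph{Coverability from the initial state only.} Let $\epsilon_0=1/(32M)$ and $\lambda=\epsilon/\epsilon_0\le1/3$. Take the class above with accuracy $\epsilon_0$, $n=1$, $d=\lceil1/\lambda\rceil$ and $H=\lceil4M\log_2d\rceil$. Modify its first step to kill the agent with probability $1-\lambda$. For $g=1$, the sum in Assumption~\ref{ass:cov} is now at most $1+\lambda d\le3$. All values are scaled by $\lambda$, and the modified problem can be simulated in the original one. So finding an $\epsilon$-optimal policy is at least as hard as finding an $\epsilon_0$-optimal policy in the original class. For fixed $M$, this takes $\Omega(d^M)=\Omega(\epsilon^{-M})$ episodes.

\section{Proofs of Proposition~\ref{prop:examples} and Corollary~\ref{cor:tabular}}\label{app:examples}

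\begin{proof}[Proof of Proposition~\ref{prop:examples}]
In the low-rank case, take a barycentric spanner $P(\cdot\mid s^i,a^i)$ of the rows at step $h-1$. It has at most $d$ members. Every row satisfies $P(s'\mid s,a)\le\sum_iP(s'\mid s^i,a^i)$. The right side thus bounds the probability of $s_h=s'$ under any policy, and it sums to at most $d$ over $s'$.

In the exogenous case, let $q$ be the emission kernel and let $s'$ decode to $(z',x')$. The probability of $s_h=s'$ is at most $\Pr[x_h=x'\mid x_g]\,q(s'\mid z',x')$ under any policy. For each $z'$, this sums to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tabular}]
Let $G=T(HS|\cO|+M)$. Round each probability vector $v$ on $n$ points to the vector with entries $\lceil Gv_i\rceil/\sum_j\lceil Gv_j\rceil\ge e^{-n/G}v_i$. There are at most $(G+1)^n$ rounded vectors. Let $\Theta$ contain all LMDPs with rounded weights and kernels. Rounding the environment gives $P_{\theta_0}\ge e^{-(HS|\cO|+M)/G}P_\star=e^{-1/T}P_\star$. Also, $\ln|\Theta|\le M(1+HS^2A|\cO|)\ln(G+1)$. Apply Theorem~\ref{thm:main} with $d=S$ and solve for $T$.
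\end{proof}

\section{Proofs of the coverage results}\label{app:design}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
We drop the subscripts $g,h,s$. We first show that $C^\theta(\nu;\nu)\le(J+1)Md$ for all $\theta$ and $\nu$.

Fix $s'$ and $n$, and draw $\sigma_0,\ldots,\sigma_n$ independently from $\nu\pb$. Let $E_i$ be the event that $\sigma_i$ ends at $s'$ and is not spanned by the other $n$ segments. The vectors $u(\sigma_i)$ of the segments ending at $s'$ have a barycentric spanner with at most $M$ members, and $E_i$ can occur only for these members. By exchangeability, $\Pr[E_0]\le M/(n+1)$. Taking $n=\lceil2^j/\rho(s')\rceil$ gives
\[
\sum_{\sigma\text{ ending at }s'}\nu(\sigma)\pb(\sigma)\,2^jF_j(\sigma;\nu)\le M\rho(s').
\]
Summing over $s'$ and $j$ proves the claim.

The function $\Phi(\pi,\nu)=\E_{\theta\sim\mu}C^\theta(\pi;\nu)$ is linear in $\pi$ and polynomial in $\nu$. So the map $\nu\mapsto\argmax_\pi\Phi(\pi,\nu)$ on the polytope $\Pi$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\nu$, and there $\max_\pi\Phi(\pi,\nu)=\Phi(\nu,\nu)\le(J+1)Md$. The minimizer in \eqref{eq:design} does at least as well.
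\end{proof}

We next turn a small cost into explicit linear representations. From here through Appendix~\ref{app:extra}, the designs and the model $\theta$ are fixed. Let $\sigma$ be a segment from state $s$ in step $g$ to step $h>g$, with $\pb(\sigma)>0$. Define $\ell(\sigma)=2^j$ for the least $j\in\{0,\ldots,J\}$ with $F_j(\sigma;\nu_{g,h,s})\le1/2$, and $\ell(\sigma)=\infty$ if there is no such $j$. Sums that involve $\ell$ range over segments with $\pb>0$.

\begin{lemma}[Representation]\label{lem:rep}
Write $\nu=\nu_{g,h,s}$. For every $\pi\in\Pi_{g,h,s}$, with $C=C^\theta_{g,h,s}(\pi;\nu)$,
\begin{equation}\label{eq:levels}
\sum_{\ell(\sigma)<\infty}\pi(\sigma)\pb(\sigma)\ell(\sigma)\le1+4C,\qquad \sum_{\ell(\sigma)=\infty}\pi(\sigma)\pb(\sigma)\le2^{1-J}C .
\end{equation}
If $\ell(\sigma)<\infty$ and $\sigma$ ends at $s'$, then there is a function $\omega_\sigma$, supported on segments from $s$ to $s'$, with
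\[
p^\theta(\sigma)=\pb(\sigma)\sum_{\sigma'}\nu(\sigma')\omega_\sigma(\sigma')p^\theta(\sigma'),\qquad
|\omega_\sigma|\le\frac{4\ell(\sigma)}{\rho_{g,h,s}(s')},\qquad
\sum_{\sigma'}\nu(\sigma')|\omega_\sigma(\sigma')|\pb(\sigma')\le M .
\]
\end{lemma}

\begin{proof}
If $\ell(\sigma)=2^j$ with $j\ge1$, then $F_{j-1}>1/2$, so $\ell(\sigma)\le4\cdot2^{j-1}F_{j-1}$. If $\ell(\sigma)=\infty$, then $1\le2^{1-J}\cdot2^JF_J$. These two facts give \eqref{eq:levels}.

For the second part, let $n=\lceil\ell(\sigma)/\rho_{g,h,s}(s')\rceil\le2\ell(\sigma)/\rho_{g,h,s}(s')$, and draw $\sigma_1,\ldots,\sigma_n$ from $\nu\pb$. The event $E$ that they span $\sigma$ has probability at least $1/2$. On $E$, fix spanning coefficients $\beta_i$, and set
\[
\gamma(\sigma')=\E\Big[\sum_i\beta_i\mathbf 1\{\sigma_i=\sigma'\}\ \Big|\ E\Big].
\]
Then $u(\sigma)=\sum_{\sigma'}\gamma(\sigma')u(\sigma')$, $\sum_{\sigma'}|\gamma(\sigma')|\le M$ and $|\gamma(\sigma')|\le2n\,\nu(\sigma')\pb(\sigma')$. Take $\omega_\sigma=\gamma/(\nu\pb)$, with $0/0=0$.
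\end{proof}

For $h=g$ there is a single segment, which has no transitions. We give it $\nu=\rho=\ell=\omega=1$ and $C=0$, and the lemma holds trivially.

The next lemma treats the two types of block together. We stack the likelihood vectors of the two models as $p(\sigma)=(p^\star(\sigma),p^\theta(\sigma))\in\R^{2M}$, and write $\circ$ for the coordinatewise product. For a segment with $h>g$, write $\sigma=\sigma^-z$, where $z$ is the last transition. Let $\ell^0(\sigma)=\ell(\sigma)$ and $\ell^1(\sigma)=\ell(\sigma^-)$.

\begin{lemma}[Blocks]\label{lem:block}
Fix $g<h$, $s$ and $\iota\in\{0,1\}$, and write $\nu^\iota=\nu^\iota_{g,h,s}$. There exist
\begin{itemize}[itemsep=0pt]
\item a partition of the segments into cells, each with a common last state;
\item nonnegative functions $B^\iota$ and $\kappa^\iota$ of the segment, with $\kappa^\iota$ constant on cells and positive wherever $\pb>0$;
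\item for each $\sigma$ with $\pb(\sigma)>0$ and $\ell^\iota(\sigma)<\infty$, a function $\omega^\iota_\sigma$ supported on the cell of $\sigma$,
\end{itemize}
with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every $\pi\in\Pi_{g,h,s}$, the sum of $\pi B^\iota$ over a cell is at most $\kappa^\iota$. Moreover,
\[
\sum_{\ell^\iota(\sigma)<\infty}\pi(\sigma)B^\iota(\sigma)\ell^\iota(\sigma)\le1+4\,C^\theta_{g,h-\iota,s}(\pi;\nu_{g,h-\iota,s}).
\]
\item $|\omega^\iota_\sigma|\le4A\,\ell^\iota(\sigma)/\kappa^\iota(\sigma)$.
\item For every $m$, $p^\theta_m(\sigma)\le\Gamma B^\iota(\sigma)$ and $\sum_{\sigma'}\nu^\iota(\sigma')|\omega^\iota_\sigma(\sigma')|p^\theta_m(\sigma')\le\Gamma$.
\item Let $y^\iota(\sigma)=B^\iota(\sigma)\sum_{\sigma'}\nu^\iota(\sigma')\omega^\iota_\sigma(\sigma')p(\sigma')$, and let $y^0$ be the all-ones vector for a segment with no transitions. Then $y^0(\sigma)$ equals $p(\sigma)$ on the $\theta$-coordinates, and $y^1(\sigma)=y^0(\sigma^-)\circ p(z)$ on all coordinates.
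\end{enumerate}
\end{lemma}

\begin{proof}
For $\iota=0$, a cell consists of the segments with the same last state $s'$. Take $B^0=\pb$, $\kappa^0=\rho_{g,h,s}(s')$ and $\omega^0_\sigma=\omega_\sigma$. The claims follow from Lemma~\ref{lem:rep} and $p^\theta_m\le M\pb$.

For $\iota=1$, a cell consists of the segments with the same last transition $z=(s'',a,o,s')$. Take
\[
B^1(\sigma)=\pb(\sigma^-)\pb(z),\qquad \kappa^1(\sigma)=\rho_{g,h-1,s}(s'')\,\pb(z),\qquad \omega^1_\sigma(\sigma''z)=\frac{A\,\omega_{\sigma^-}(\sigma'')}{\pb(z)} .
\]
The first part of (a) follows from $\pi(\sigma)\le\pi(\sigma^-)$. For the second part, sum over $z$ and apply \eqref{eq:levels} to $\sigma^-$. Part (b) follows from Lemma~\ref{lem:rep}. Since $\nu^1(\sigma''z)=\nu_{g,h-1,s}(\sigma'')/A$, part (d) holds by substitution. Finally, $p^\theta_m(\sigma)\le M^2B^1(\sigma)$, and the sum in (c) is at most $M^2p^\theta_m(z)/\pb(z)\le M^3$.
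\end{proof}

\section{Eliminating the true contexts}\label{app:elim}

Let $c=(w^\star,-w^\theta)\in\R^{2M}$, so that $D(\eta):=P_\star(\eta)-P_\theta(\eta)=\langle c,p(\eta)\rangle$ for every history $\eta$. Call $\eta$ \emph{representable} if $P_\theta(\eta)>0$ and $\ell(\eta_{g:h})<\infty$ for all its segments. The first condition implies that $\pb>0$ on all these segments. Prefixes of a representable history are representable.

For a representable $\eta$ and $\sigma=\eta_{g:h}$ with $g<h$, abbreviate
\[\alpha^\iota_{g,h}(\sigma')=B^\iota(\sigma)\,\nu^\iota(\sigma')\,\omega^\iota_\sigma(\sigma'),\qquad y^\iota_{g,h}=y^\iota(\sigma)=\sum_{\sigma'}\alpha^\iota_{g,h}(\sigma')p(\sigma').
\]
These coefficients are supported on segments with the same first and last states as $\sigma$. So, for a plan $\xi$ whose last cut $g_k$ is no later than the end of $\eta$, we can concatenate such segments and define
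\[
X_\xi(\eta_{1:g_k})=\sum_{\sigma'_1,\ldots,\sigma'_k}\ \prod_{i=1}^k\big|\alpha^{\iota_i}_{g_{i-1},g_i}(\sigma'_i)\big|\cdot|D(\sigma'_1\cdots\sigma'_k)| .
\]
As the notation indicates, this depends on $\eta$ only through $\eta_{1:g_k}$.

\begin{lemma}[Elimination]\label{lem:elim}
If $\eta$ is representable and ends in step $n\ge2$, then
\[
|D(\eta)|\le2^M\sum_{\xi\in\Xi:\ g_k\le n}X_\xi(\eta_{1:g_k})\,\max_mp^\star_m(\eta_{g_k:n}).
\]
\end{lemma}

\begin{proof}
For $g<h\le n$, define
\[
W_{g,h}=|\alpha^0_{g,h}|+|\alpha^1_{g,h}|,\qquad v_{g,h}=\sum_{\sigma'}W_{g,h}(\sigma')p(\sigma'),\qquad \delta_{g,h}=y^1_{g,h}-y^0_{g,h}.
\]
Then $|\delta_{g,h}|\le v_{g,h}$ coordinatewise. By Lemma~\ref{lem:block}(d), $\delta_{g,h}$ vanishes on the $\theta$-coordinates, and $y^1_{g,h}\circ p(\eta_{h:n})=y^0_{g,h-1}\circ p(\eta_{h-1:n})$. For $g<n$, telescoping therefore gives
\begin{equation}\label{eq:tele}
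p(\eta_{g:n})=y^1_{g,n}+\sum_{h=g+1}^{n-1}\delta_{g,h}\circ p(\eta_{h:n}).
\end{equation}

For cut times $\mathbf g=(g_0,\ldots,g_k)$ with $k\ge1$, let $X(\mathbf g)$ be the sum of $X_\xi$ over the $2^k$ plans with these cuts. Let $Y(\mathbf g)=X(\mathbf g)\max_mp^\star_m(\eta_{g_k:n})$. Say that a vector $r$ is \emph{built on $\mathbf g$} if $r=e_1\circ\cdots\circ e_k$, where
\[
e_i=\sum_{\sigma'}a_i(\sigma')p(\sigma')\quad\text{and}\quad|a_i|\le2W_{g_{i-1},g_i}.
\]
For $k=0$, this means that $r$ is the all-ones vector. For $1\le k\le M$, expanding the product shows that
\begin{equation}\label{eq:built}
|\langle c,r\rangle|\le2^MX(\mathbf g)\qquad\text{whenever $r$ is built on $\mathbf g$}.
\end{equation}

\emph{Claim.} Let $0\le k\le M-1$ and $g_k<n$. Let $r$ be built on $\mathbf g$. Suppose its $\star$-coordinates are nonnegative and at most $M-k$ of them are nonzero. Then
\[
|\langle c,r\circ p(\eta_{g_k:n})\rangle|\le2^M\sum_{\mathbf g'}Y(\mathbf g'),
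\]
where $\mathbf g'=(g_0,\ldots,g_{k'})$ ranges over the strict extensions of $\mathbf g$ with $k'\le M$ and $g_{k'}\le n$.

The case $k=0$ is the lemma. We prove the claim by downward induction on $k$. Put $g=g_k$ and substitute \eqref{eq:tele}. The vector $r\circ y^1_{g,n}$ is built on $(\mathbf g,n)$, so by \eqref{eq:built} it contributes at most $2^MY(\mathbf g,n)$. Now fix $h$ with $g<h<n$, and write $\delta=\delta_{g,h}$ and $v=v_{g,h}$. The vector $r\circ\delta$ is built on $(\mathbf g,h)$ and vanishes on the $\theta$-coordinates.

\emph{Case 1: the $\star$-coordinates of $r\circ\delta$ are all nonnegative or all nonpositive.} This always holds when $k=M-1$, which starts the induction. Since $w^\star\ge0$,
\[
|\langle c,r\circ\delta\circ p(\eta_{h:n})\rangle|\le|\langle c,r\circ\delta\rangle|\max_mp^\star_m(\eta_{h:n})\le2^MY(\mathbf g,h).
\]

\emph{Case 2: they take both signs.} Then $k\le M-2$. Consider the ratios $\delta_m/v_m$ over the $\star$-coordinates with $r_mv_m>0$. Let $t_+$ be the largest and $-t_-$ the smallest, so that $t_+,t_-\in(0,1]$. Set
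\[
e_+=\delta+t_-v,\qquad e_-=t_+v-\delta,\qquad \lambda=\frac{t_+}{t_++t_-}.
\]
Then $\delta=\lambda e_+-(1-\lambda)e_-$. Both $r\circ e_+$ and $r\circ e_-$ are built on $(\mathbf g,h)$ and have nonnegative $\star$-coordinates. Each of them vanishes at a $\star$-coordinate where $r$ does not, namely one that attains the smallest or the largest ratio, respectively. The induction hypothesis thus applies to both. Their weights $\lambda$ and $1-\lambda$ sum to one, so this term contributes at most $2^M\sum Y(\mathbf g')$, summed over the strict extensions of $(\mathbf g,h)$.

Different terms of \eqref{eq:tele} are charged to different extensions of $\mathbf g$, so adding them proves the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:extra}}\label{app:extra}

Fix the target policy $\pi$. Call a history \emph{regular} if it is representable and all its proper prefixes are $\theta$-good. We first bound the contribution of one plan.

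\begin{lemma}[One plan]\label{lem:plan}
For every plan $\xi$, summing over the regular histories $\zeta$ that end in step $g_k$,
\[
\sum_\zeta\pi(\zeta)\min\{P_\theta(\zeta),X_\xi(\zeta)\}\le3\,(20A\Gamma\Lambda)^{k/2}\,\Hel_\xi(\theta).
\]
\end{lemma}

\begin{proof}
Cut each history that ends in step $g_k$ into the $k$ blocks of $\xi$. Two histories are in the same cell if all their blocks are. Let $B(\zeta)$, $\kappa(\zeta)$ and $L(\zeta)$ be the products over the blocks of $B^{\iota_i}$, $\kappa^{\iota_i}$ and $4A\ell^{\iota_i}$, respectively. Let $\Omega_\zeta(\zeta')$ be the product of the corresponding weights $|\omega^{\iota_i}|$. The spliced policy discards the history at each cut, so $\nu_\xi(\zeta')$ is the product of the block probabilities. Hence
\[
X_\xi(\zeta)=B(\zeta)\sum_{\zeta'\in\mathrm{cell}(\zeta)}\nu_\xi(\zeta')\,\Omega_\zeta(\zeta')\,|D(\zeta')| .
\]
Let $N=L(\zeta)/\kappa(\zeta)$. Lemma~\ref{lem:block}(b) gives $\Omega_\zeta\le N$. Applying Lemma~\ref{lem:block}(c) in each context, and averaging with the weights $w^\theta$, gives
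\[
\sum_{\zeta'}\nu_\xi(\zeta')\Omega_\zeta(\zeta')P_\theta(\zeta')\le\Gamma^k,\qquad P_\theta(\zeta)\le\Gamma^kB(\zeta).
\]
Write $f=|\sqrt{P_\star}-\sqrt{P_\theta}|$ and $\chi(\zeta)^2=\sum_{\zeta'\in\mathrm{cell}(\zeta)}\nu_\xi(\zeta')f(\zeta')^2$. Since $|D|\le2f\sqrt{P_\theta}+f^2$, the Cauchy--Schwarz inequality yields
\[
X_\xi(\zeta)\le B(\zeta)\Big(2\sqrt{N\Gamma^k}\,\chi(\zeta)+N\chi(\zeta)^2\Big).
\]
Using $\min\{\Gamma^k,N\chi^2\}\le\sqrt{N\Gamma^k}\,\chi$, we obtain
\[
\min\{P_\theta(\zeta),X_\xi(\zeta)\}\le3\,\Gamma^{k/2}B(\zeta)\sqrt{L(\zeta)/\kappa(\zeta)}\ \chi(\zeta).
\]
By Cauchy--Schwarz again, the sum in the lemma is at most
\[
3\,\Gamma^{k/2}\Big(\sum_\zeta\pi(\zeta)B(\zeta)L(\zeta)\Big)^{1/2}\Big(\sum_\zeta\frac{\pi(\zeta)B(\zeta)}{\kappa(\zeta)}\chi(\zeta)^2\Big)^{1/2}.
\]

To bound the first sum, we sum out the blocks from the last to the first. The history $\eta$ before a block is $\theta$-good. So Lemma~\ref{lem:block}(a), applied to $\pi^\eta$, shows that the block contributes a factor of at most $4A(1+4\Lambda)\le20A\Lambda$. The first sum is thus at most $(20A\Lambda)^k$.

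In the same way, Lemma~\ref{lem:block}(a) shows that the sum of $\pi B$ over a cell is at most $\kappa$. The second sum is therefore at most $\sum_{\zeta'}\nu_\xi(\zeta')f(\zeta')^2$. This is the squared Hellinger distance between the two laws of $\tau_{1:g_k}$ under $\nu_\xi$. By data processing, it is at most $\Hel_\xi(\theta)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
Stop each trajectory at its first prefix that is not $\theta$-good, or at its end if there is none. Let $\cT$ be the set of stopped histories. It contains all $\theta$-good trajectories, and the proper prefixes of its members are $\theta$-good. If the initial history is not $\theta$-good there is nothing to prove, so we may assume that all members end in a step $n\ge2$. Both $\pi P_\theta$ and $\pi P_\star$ are probability distributions on $\cT$. Hence
\begin{equation}\label{eq:onesided}
\sum_{\tau\ \theta\text{-good}}\pi(\tau)|D(\tau)|\le2\sum_{\eta\in\cT}\pi(\eta)\big(P_\theta(\eta)-P_\star(\eta)\big)_+\le2\sum_{\eta\in\cT}\pi(\eta)\min\{P_\theta(\eta),|D(\eta)|\}.
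\end{equation}

\emph{Histories that are not representable.} Those with $P_\theta(\eta)=0$ contribute nothing. Any other has a prefix $\zeta\sigma$, where $\zeta$ is $\theta$-good, $\sigma=\eta_{g:h}$ for some $g<h$, and $\ell(\sigma)=\infty$. We have $P_\theta(\zeta\sigma)\le P_\theta(\zeta)\,M\pb(\sigma)$. Applying \eqref{eq:levels} to $\pi^\zeta$ shows that, for each pair $(g,h)$, these prefixes have total $\pi P_\theta$-probability at most $M2^{1-J}\Lambda$. Together they contribute at most $MH^2\Lambda2^{1-J}$ to the last sum in \eqref{eq:onesided}.

\emph{Representable histories.} By Lemma~\ref{lem:elim} and the subadditivity of $x\mapsto\min\{P_\theta(\eta),x\}$,
\[
\min\{P_\theta(\eta),|D(\eta)|\}\le\sum_{\xi:\ g_k\le n}\min\Big\{P_\theta(\eta),\ 2^MX_\xi(\eta_{1:g_k})\sum_mp^\star_m(\eta_{g_k:n})\Big\}.
\]
Fix $\xi$ and the prefix $\zeta=\eta_{1:g_k}$, which is regular. No member of $\cT$ is a prefix of another. Summing over the $\eta\in\cT$ that extend $\zeta$ therefore gives
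\[
\sum_\eta\pi(\eta)P_\theta(\eta)\le\pi(\zeta)P_\theta(\zeta),\qquad \sum_\eta\pi(\eta)\sum_mp^\star_m(\eta_{g_k:n})\le M\pi(\zeta).
\]
A sum of minima is at most the minimum of the sums. So, by Lemma~\ref{lem:plan}, the representable histories contribute at most
\[
M2^M\sum_{\xi}\sum_{\zeta\text{ regular}}\pi(\zeta)\min\{P_\theta(\zeta),X_\xi(\zeta)\}\le3M2^M(20A\Gamma\Lambda)^{M/2}\sum_\xi\Hel_\xi(\theta).
\]
Substituting both contributions into \eqref{eq:onesided} completes the proof.
\end{proof}

\section{Convergence of the posterior}\label{app:posterior}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
Let $Z_t=\frac1{|\Theta|}\sum_\theta\prod_{i\le t}\sqrt{P_\theta(\tau^i)/P_\star(\tau^i)}$, so that $Z_0=1$. By Assumption~\ref{ass:real}, $Z_t\ge e^{-1/2}/|\Theta|$ for $t\le T$. In particular, the posteriors are well defined. Conditionally on the first $t-1$ episodes,
\[
\E\frac{Z_t}{Z_{t-1}}=\E_{\theta\sim\mu_t}\frac1{|\Xi|}\sum_\xi\sum_\tau\nu_\xi(\tau)\sqrt{P_\theta(\tau)P_\star(\tau)}=1-\frac{\cE_t}2\le e^{-\cE_t/2}.
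\]
Thus $Z_t\exp(\frac12\sum_{i\le t}\cE_i)$ is a nonnegative supermartingale. By Markov's inequality, its value at time $T$ is at most $1/\delta$ with probability at least $1-\delta$. Taking logarithms and using the lower bound on $Z_T$ gives the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

The law of the last action in a block is used only in the case $\iota=1$ of Lemma~\ref{lem:block}. It suffices to prove that case again with $\Gamma=AM^3$, since this replaces $A$ by $A^2$ in $K$.

Let $\sigma=\sigma^-z$ with $z=(s'',a,o,s')$, and let $\beta_{a'}$ be the coefficients of $a$ in Assumption~\ref{ass:core}. Let $z_{a'}$ be the transition $z$ with $a$ replaced by the core action $a'$. Then $p(z)=\sum_{a'}\beta_{a'}p(z_{a'})$ on all $2M$ coordinates. Define $q(z)=\frac1A\sum_{a'}\pb(z_{a'})$. This does not depend on $a$, and it sums to one over $(o,s')$.

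A cell now consists of the segments with the same triple $(s'',o,s')$. Take
\[
B^1(\sigma)=\pb(\sigma^-)q(z),\qquad \kappa^1(\sigma)=\rho_{g,h-1,s}(s'')\,q(z),\qquad \omega^1_\sigma(\sigma''z_{a'})=\frac{A\beta_{a'}\,\omega_{\sigma^-}(\sigma'')}{q(z)},
\]
and let $\omega^1_\sigma$ vanish elsewhere. Part (a) follows as before, after summing over the last action. Part (b) follows from $|\beta_{a'}|\le1$, and part (d) from the expansion of $p(z)$. For part (c), note that
\[
p^\theta_m(z)\le\sum_{a'}p^\theta_m(z_{a'})\le AMq(z).
\]
Hence $p^\theta_m(\sigma)\le AM^2B^1(\sigma)$, and the sum in (c) is at most $M^2\sum_{a'}p^\theta_m(z_{a'})/q(z)\le AM^3$. The same inequality shows that $q(z)>0$ whenever $\pb(\sigma)>0$. \qed

\end{document}
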